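# On the risk of an arbitrary estimator when only the bivariate densities of the data are specified

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mielniczuk (1997) derived the Hall–Hart decomposition of the mean integrated squared error (MISE) of a kernel density estimator from an expansion of the bivariate densities of a stationary process. We determine, up to constant factors, what any estimator can achieve when nothing else is known. We assume that the expansion holds without remainder, with a convex and sufficiently small covariance sequence which is summable or regularly varying with index in $(-1,0)$. Risk is maximized over all absolutely regular processes having these bivariate densities.

Consider any family of densities that is well approximated by one histogram with cell probabilities at least of order $1/n$, and any loss that is a power of a metric. Then every estimator is dominated, at each density and up to a constant, by a penalized minimum distance estimator with a risk bound of Hall–Hart form. This characterizes the attainable risk functions. For summable covariances, and with no approximation condition, the minimax risk over any centrally symmetric convex family in any squared seminorm is given, up to a constant, by one semidefinite program. Finally, for covariances of index $-\theta$, bandwidth selection in this model is unnecessary if $\theta<2/3$ and cannot always attain the optimal order of MISE if $\theta>2/3$.

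*Keywords:* Complete class; Long-range dependence; Minimax risk; Minimum distance estimator; Pairwise independence

## 1. Introduction

Consider a strictly stationary sequence $X_1,X_2,\ldots$ with marginal density $f$ and covariance function $r$. The MISE of a kernel estimator of $f$ is determined by the densities $f_{(i)}$ of the pairs $(X_1,X_{1+i})$. Mielniczuk (1997) wrote these as

$$f_{(i)}(s,t)=f(s)f(t)+r(i)f'(s)f'(t)+h_i(s,t).\tag{1.1}$$

He showed that, under long-range dependence and for small remainders $h_i$,

$$\mathrm{MISE}=\mathrm{MISE}^0+\operatorname{Var}(\bar X_n)\int f'^2+o(\operatorname{Var}(\bar X_n)),\tag{1.2}$$

where $\mathrm{MISE}^0$ refers to independent data. Hall and Hart (1990) had found this formula for moving averages. Conditions on bivariate densities were used earlier by Rosenblatt (1971) and Castellana and Leadbetter (1986). Ould Haye and Philippe (2011) treat cyclical long memory.

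The attraction of (1.1) is that nothing beyond pairs has to be modelled. However, (1.2) concerns a linear estimator, a nonrandom bandwidth and a quadratic loss. Even cross-validation is studied under assumptions on the whole law of the process (Hart and Vieu, 1990; Hall et al., 1995). This leaves a basic question. If (1.1) is all that we know, what can be achieved by any procedure, for any target and any loss?

We answer it up to constant factors, for $h_i=0$ and covariances satisfying condition C1 below. The case $r\equiv0$ is pairwise independence.

Theorems 1 and 2 assume that the densities are well approximated by a histogram (condition C2). Theorem 1 shows that the loss of any procedure, after resampling, is bounded by a quadratic function of the empirical measure. The mean of this function has the form (1.2), and it is at most a constant times the worst-case risk of the original procedure. Theorem 2 deduces that penalized minimum distance estimators form a complete class up to a constant. It needs no convexity and it compares risks at each density, so it covers adaptation as well as minimax estimation. Theorem 3 dispenses with C2 and gives a formula for the minimax risk over symmetric convex families when $r$ is summable.

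For independent data, general descriptions of the minimax risk are tied to particular losses. Metric entropy gives it for Hellinger and $L^2$ losses (Birgé, 1983; Yang and Barron, 1999; Shrotriya and Neykov, 2022). A modulus of continuity gives it for one linear functional on a convex family (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2021). The last two papers are the closest to ours in method, as they also dualize a lower bound to obtain an estimator. Minimum distance estimators go back to Wolfowitz (1957).

The main step is to construct a process which has exactly the prescribed bivariate densities, but which from time to time produces an independent sample from a wrong density. These episodes create positive correlations, which must be cancelled exactly. This is a realizability problem for pair correlations. For point processes, Kuna et al. (2007, Theorem 3.4) solve it when the absolute row integrals of the correlation kernel are small. We need it when only the diagonal and the operator norm are small, and Lemma 1 provides this with an absolute constant.

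Section 3 contains two corollaries, one on nonzero remainders and one on bandwidth selection. Our lower bounds concern the whole model (1.1). They need not hold in narrower models, such as linear processes.

## 2. Main results

Fix $A>0$ and assume throughout:

**C1.** The sequence $r(1),r(2),\ldots$ is convex, nonincreasing and tends to $0$, and $A^2(2r(1)-r(2))\le1/2$. Either $\sum r(i)<\infty$, or $r$ is regularly varying with index $-\theta$, $0<\theta<1$.

Let $\mathcal D$ be the set of absolutely continuous densities with $|f'|\le Af$. When $r(1)>0$, some bound of this kind is necessary for (1.1) with $h_1=0$ to be nonnegative. When $r\equiv0$, we let $\mathcal D$ consist of all densities and read every term containing $f'$ as zero.

For $f\in\mathcal D$, let $\mathcal P(f)$ be the set of strictly stationary, absolutely regular processes satisfying (1.1) with $h_i=0$ for all $i\geq 1$. It is nonempty by Lemma 4. For a statistic $Z=Z(X_1,\ldots,X_n)\ge0$ put

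$$\bar E_fZ=\sup_{\mathcal P(f)}EZ.$$

We write $\nu g=\int g\,d\nu$, identify densities with measures, and denote the empirical measure by $P_n$. Every process in $\mathcal P(f)$ satisfies

$$\operatorname{Var}(P_ng)=\frac{\operatorname{Var}_fg}{n}+\rho_n\Big(\int gf'\Big)^2,\qquad \rho_n=\frac2n\sum_{i=1}^{n-1}\Big(1-\frac in\Big)r(i).\tag{2.1}$$

If $EX_1^2<\infty$, then $\rho_n=\operatorname{Var}(\bar X_n)-\operatorname{Var}(X_1)/n$.

A *quadratic criterion at $f$* is a function

$$q(\nu)=\lambda+\sum_k\Big(\nu g_k-\int g_kf\Big)^2,\qquad\lambda\ge0,\quad\sum_k\operatorname{Var}_fg_k<\infty.$$

By (2.1), the mean of $q(P_n)$ is the same throughout $\mathcal P(f)$ and equals

$$H_n(q)=\Big\{\lambda+\frac1n\sum_k\operatorname{Var}_fg_k\Big\}+\rho_n\sum_k\Big(\int g_kf'\Big)^2.\tag{2.2}$$

The term in braces is the mean under independence. Thus (2.2) is the Hall–Hart decomposition of $q$.

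Let $I_1,\ldots,I_N$ be a partition of $\mathbb R$, which may depend on $n$, and let $e_k$ be a density vanishing outside $I_k$. Define the histogram of a finite signed measure by $\Pi\nu=\sum_k\nu(I_k)e_k$. For a constant $\kappa\geq1$, consider the following condition on $f$:

**C2.** $n\int_{I_k}f\ge1/\kappa$ for all $k$, $\ \Pi f\le\kappa f$, and

$$\int\frac{(\Pi f-f)^2}{f}+\rho_n\int\frac{(\Pi f'-f')^2}{f}\le\frac\kappa n.$$

Call a criterion *simple* if its functions $g_k$ are finite in number and constant on the cells. Let $Z^*(\nu)$ be the mean of $Z$ for an independent sample of size $n$ from $\Pi\nu$.

**Theorem 1.** *Assume C1, and let $f\in\mathcal D$ satisfy C2. For every statistic $Z\ge0$ with $\bar E_fZ<\infty$ there is a simple quadratic criterion $q$ at $f$ such that*

$$Z^*(\nu)\le q(\nu)\ \text{ for all probability measures }\nu,\qquad H_n(q)\le C\,\bar E_fZ.$$

*The constant $C$ depends only on $\kappa$ and the sequence $A^2r$.*

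Take for $Z$ the loss of a procedure $T$, averaged over any randomization. Then $Z^*(P_n)$ is the conditional expected loss of the procedure $T^*$ which applies $T$ to a sample drawn from the histogram of the data. Note that $T^*$ depends neither on $f$ nor on the loss.

**Theorem 2.** *Assume C1. Let $\mathcal F\subset\mathcal D$ be any family satisfying C2 with a common $\Pi$ and $\kappa$. Let $\vartheta$ map $\mathcal F$ into a metric space with metric $d$, and let $a>0$.*

(i) *Suppose an estimator $T$ has finite risk $R(f)=\bar E_f\,d^a(T,\vartheta(f))$ on $\mathcal F$. Then there are simple quadratic criteria $q_f$ at $f$, $f\in\mathcal F$, with $H_n(q_f)\le2^aCR(f)$ and*

$$d^a(\vartheta(f),\vartheta(\tilde f))\le q_f(\nu)+q_{\tilde f}(\nu)\tag{2.3}$$

*for all $f,\tilde f\in\mathcal F$ and all probability measures $\nu$. Here $C$ is the constant of Theorem 1.*

(ii) *Conversely, let simple criteria $q_f$ satisfy (2.3), and let $\hat f$ minimize $q_f(P_n)$ over $f\in\mathcal F$ to within $\delta>0$. Then*

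$$\bar E_f\,d^a(\vartheta(\hat f),\vartheta(f))\le2H_n(q_f)+\delta\qquad\text{for all }f\in\mathcal F.$$

Hence, apart from the constant $C$, dependence enters all these problems only through the variance of the sample mean. For symmetric convex families and short memory, a single criterion suffices.

**Theorem 3.** *Assume C1 with $\sum r(i)<\infty$. Let $\mathcal F\subset\mathcal D$ be convex and symmetric about $f_0\in\mathcal F$, and let $\|\cdot\|$ be a seminorm on a vector space containing $\mathcal F$. Put*

$$W_n=\inf\Big\{\lambda+\frac1n\sum_k\operatorname{Var}_{f_0}g_k:\ \|f-f_0\|^2\le\lambda+\sum_k\Big(\int g_k(f-f_0)\Big)^2\text{ for all }f\in\mathcal F\Big\}.$$

*Then*

$$C^{-1}W_n\le\inf_T\sup_{f\in\mathcal F}\bar E_f\|T-f\|^2\le CW_n,$$

*where $C$ depends only on $A^2r$. For pairwise independent data $C$ is an absolute constant.*

**Remark 2.1.** Condition C2 holds with $\kappa$ independent of $n$ in the following cases.

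(a) Let $f_*$ be a positive density, let $I_1,\ldots,I_n$ be its quantile intervals, and put $e_k=nf_*1_{I_k}$. It suffices that $f/f_*$ be bounded away from zero and that $f/f_*$ and $f'/f_*$ have bounded variation. Indeed, each integral in C2 is then at most a constant times $n^{-1}$ times the sum of the squared oscillations over the cells.

(b) Let $r\equiv0$ and take $n$ equal cells in $[0,1]$ with uniform $e_k$. It suffices that $f$ be a density on $[0,1]$, bounded away from zero and infinity, with $\int_0^{1-t}(f(x+t)-f(x))^2dx=O(t)$. So half a derivative is enough.

The proofs rest on five lemmas. We write $(u\otimes v)(x,y)=u(x)v(y)$, and say that one measure *dominates* another if it is at least as large on every measurable set.

Given a probability measure $\mu$ on a Euclidean space and an integer $L\ge2$, let $\mathcal K=\mathcal K(\mu,L)$ be the set of kernels $Q(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ is a measurable map into a separable Hilbert space and

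$$|\Phi|\le1,\qquad\int\langle\Phi,e\rangle^2d\mu\le|e|^2/L\quad\text{for all }e.$$

Passing to the adjoint shows that the second condition is equivalent to

$$\iint Q\,(g\otimes g)\,d\mu\,d\mu=\Big|\int g\Phi\,d\mu\Big|^2\le\frac1L\int g^2d\mu\quad\text{for all }g\in L^2(\mu).$$

**Lemma 1.** *Let $f$ be a density, and let $Q\in\mathcal K(f,L)$ with $\int\Phi f=0$. There is an exchangeable vector $(X_1,\ldots,X_L)$ with bivariate density $(f\otimes f)(1-Q/(64\pi))$.*

The proof uses signs of Gaussian variables and corrects the resulting arcsine, an idea familiar from Krivine (1979). A covariance matrix of the form used in Step 3 also appears in the balanced designs of Harshaw et al. (2024).

**Proof.** *Step 1: properties of $\mathcal K$.* We first work with a general $\mu$. The set $\mathcal K$ contains $0$ and is closed under mixtures, by taking direct sums or integrals of the maps $\Phi$. It is also closed under multiplication by a kernel $\langle u(x),u(y)\rangle$ with $|u|\le1$. To see this, let $u_k$ be the coordinates of $u$ and note that

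$$\sum_k\Big|\int gu_k\Phi\,d\mu\Big|^2\le\frac1L\sum_k\int g^2u_k^2\,d\mu\le\frac1L\int g^2d\mu.$$

In particular, pointwise powers of $Q\in\mathcal K$ belong to $\mathcal K$. The arcsine series has nonnegative coefficients and $\arcsin t-t\le t^2$ on $[0,1]$. Therefore

$$\arcsin(tQ)-tQ\in t^2\mathcal K,\qquad0<t\le1.\tag{2.4}$$

Put $\mathcal B=\mathcal K-\mathcal K$, a symmetric convex set.

Let $U_1,\ldots,U_L$ be independent with law $\mu$. Call a kernel $D$ *attainable* if there are random signs $\varepsilon_1,\ldots,\varepsilon_L$ such that:

- the pairs $(U_i,\varepsilon_i)$ are exchangeable;
- $\varepsilon$ and $-\varepsilon$ have the same law given $U$;
- $E(\varepsilon_1\varepsilon_2\mid U_1,U_2)=D(U_1,U_2)$.

Countable mixtures of attainable kernels are attainable. We show that every kernel in $\mathcal B/(16\pi)$ is attainable. Recall that the signs of two centred jointly Gaussian variables with correlation $c$ have covariance $(2/\pi)\arcsin c$.

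*Step 2: positive correlations.* Let $Q\in\mathcal K$. Given $U$, take the signs of a centred Gaussian vector with unit variances and covariances $tQ(U_i,U_j)$, $i\ne j$. By (2.4), they attain a kernel in $(2t/\pi)(Q+t\mathcal B)$.

*Step 3: negative correlations.* Now take the signs of a centred Gaussian vector with covariance matrix $(I+tG)^{-1}$, where $G=(Q(U_i,U_j))_{i,j\le L}$. Put

$$S=\sum_{l=3}^L\Phi(U_l)\Phi(U_l)^{\mathsf T},\qquad k(x,y)=\langle\Phi(x),(I+tS)^{-1}\Phi(y)\rangle.$$

The random kernel $k$ lies in $\mathcal K$ and is independent of $(U_1,U_2)$. By the Schur complement and Woodbury formulas, the inverse covariance matrix of the first two coordinates is $(\delta_{ij}+tk(U_i,U_j))_{i,j\le2}$. Their correlation is therefore $-tP(U_1,U_2)$, where

$$P=(\alpha\otimes\alpha)k\in\mathcal K,\qquad\alpha(x)=(1+tk(x,x))^{-1/2}\in[1-t/2,1].$$

The attained kernel is $-(2/\pi)E\arcsin(tP)$, with the mean taken over $U_3,\ldots,U_L$.

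We compare $EP$ with $Q$. In the order of symmetric operators,

$$0\le I-E(I+tS)^{-1}\le tES\le tI,$$

so $Q-Ek\in t\mathcal K$. Next, the functions $u=(1+\alpha)/2$ and $v=2(1-\alpha)/t$ take values in $[0,1]$, and

$$1-\alpha\otimes\alpha=t\Big\{\frac{u+v}2\otimes\frac{u+v}2-\frac{u-v}2\otimes\frac{u-v}2\Big\}.$$

Hence $k-P\in t\mathcal B$. Together with (2.4), this places the attained kernel in $-(2t/\pi)(Q+3t\mathcal B)$.

*Step 4: removing the error.* Let $D_0=Q_+-Q_-\in\mathcal B$ and $t=1/8$. Mix, with equal weights, Step 2 for $Q_+$ and Step 3 for $Q_-$. This attains $(D_0-D_1/2)/(8\pi)$ for some $D_1\in\mathcal B$. Repeating the argument, we attain $(D_m-D_{m+1}/2)/(8\pi)$ for all $m\ge0$, with $D_m\in\mathcal B$. The $D_m$ are uniformly bounded, so the mixture with weights $2^{-m-1}$ telescopes to $D_0/(16\pi)$.

*Step 5: from signs to points.* Return to the $Q$ of the lemma. Take $\mu=f\otimes f$ and $U_i=(Y_i,Y_i')$. The map $(y,y')\mapsto(\Phi(y)-\Phi(y'))/2$ defines a kernel $\tilde Q\in\mathcal K(\mu,L)$. Choose signs attaining $-\tilde Q/(16\pi)$. Put $X_i=Y_i$ if $\varepsilon_i=1$, and $X_i=Y_i'$ otherwise. For bounded $g$,

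$$g(X_i)=\frac{g(Y_i)+g(Y_i')}2+\varepsilon_i\frac{g(Y_i)-g(Y_i')}2,$$

and

$$E\,\frac{g(Y_i)-g(Y_i')}2\,\frac{\Phi(Y_i)-\Phi(Y_i')}2=\frac12\int g\Phi f.$$

Consequently, for bounded $g$ and $h$,

$$Eg(X_1)h(X_2)=\int gf\int hf-\frac1{64\pi}\Big\langle\int g\Phi f,\int h\Phi f\Big\rangle.\qquad\square$$

In the next three lemmas $f\in\mathcal D$ is fixed. We write $\langle g,h\rangle_f=\int ghf$, with norm $\|\cdot\|_f$, and put $\psi=f'/(Af)$. Then $|\psi|\le1$ and $\int\psi f=0$.

**Lemma 2.** *Let $0\le\tau\le1/4$. Let $y_j=(1+u_j)f$, $j=1,\ldots,J$, be densities and $w_j>0$ weights such that, for all $g\in L^2(f)$,*

$$\sum w_j\le1,\qquad\sum w_ju_j^2\le1,\qquad\sum w_j\langle u_j,g\rangle_f^2\le\frac{\|g\|_f^2}L+\tau\langle\psi,g\rangle_f^2.$$

*There is an exchangeable vector of length $L$ with bivariate density $(f\otimes f)(1+\tau\psi\otimes\psi)$ whose law dominates $c_0\sum w_jy_j^{\otimes L}$, where $c_0=1/(2048\pi)$.*

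**Proof.** Define the operator $\Gamma g=g/L+\tau\langle\psi,g\rangle_f\psi$. Then $u_j=\xi_j\psi+\eta_j$, where

$$\xi_j=\tau\langle u_j,\Gamma^{-1}\psi\rangle_f,\qquad\eta_j=\Gamma^{-1}u_j/L.$$

Each $\eta_j$ has mean zero under $f$. The third assumption gives

$$\sum w_j\xi_j^2\le\tau^2\langle\Gamma^{-1}\psi,\psi\rangle_f\le\tau,\qquad\sum w_j\langle\eta_j,g\rangle_f^2\le\frac{\langle\Gamma^{-1}g,g\rangle_f}{L^2}\le\frac{\|g\|_f^2}L.$$

Also $\sum w_j\eta_j^2\le2+2\tau\le4$ pointwise.

Add a term with $w_0=1$ and $(u_0,\xi_0,\eta_0)=-\sum_{j\ge1}w_j(u_j,\xi_j,\eta_j)$. By the Cauchy–Schwarz inequality $|u_0|\le1$, so $y_0=(1+u_0)f$ is a density. For the same reason, the three sums just bounded at most double. From now on sums include $j=0$. We have

$$\sum w_ju_j=0,\qquad\sigma:=\sum w_j\xi_j^2\le2\tau,\qquad Q:=\sum w_j\eta_j\otimes\eta_j\in8\mathcal K.$$

Put $z=\sigma^{-1/2}\sum w_j\xi_j\eta_j$, with $z=0$ if $\sigma=0$, and let $e=\sigma^{1/2}\psi-z$. Again by the Cauchy–Schwarz inequality, $z\otimes z\in8\mathcal K$, and so $|e|\le4$. The cross terms cancel in the identity

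$$\sum w_ju_j\otimes u_j+e\otimes e=2\sigma\,\psi\otimes\psi+Q+z\otimes z.\tag{2.5}$$

Now mix the following laws, where $\pm$ is one fair sign common to the whole vector:

- with probability $c_0w_j$, an independent sample from $y_j$, $j\ge0$;
- with probability $16c_0$, an independent sample from $(1\pm e/4)f$;
- with probability $\tau-2c_0\sigma$, an independent sample from $(1\pm\psi)f$;
- with probability $1/2$, the vector of Lemma 1 for the kernel $(Q+z\otimes z)/16$;
- otherwise, an independent sample from $f$.

The specified probabilities are nonnegative and add up to at most $18c_0+3/4<1$. The terms linear in $u_j$ cancel, so by (2.5) the bivariate density is $f\otimes f$ times

$$1+c_0(2\sigma\,\psi\otimes\psi+Q+z\otimes z)+(\tau-2c_0\sigma)\psi\otimes\psi-c_0(Q+z\otimes z)=1+\tau\psi\otimes\psi.\qquad\square$$

We obtain stationary processes by concatenating blocks. See Janson (1988) and Bradley (1989) for earlier constructions of stationary pairwise independent sequences. A *block with parameter $\tau$* is an exchangeable vector with marginal density $f$ and bivariate density $(f\otimes f)(1+\tau\psi\otimes\psi)$.

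**Lemma 3.** *Take countably many block types, with lengths $l_j$ and parameters $\tau_j$, and numbers $s_j\ge0$, called shares, with $\sum s_j<1$. There is a strictly stationary, absolutely regular process with*

$$f_{(i)}=(f\otimes f)\Big\{1+\psi\otimes\psi\sum_js_j\tau_j(1-i/l_j)_+\Big\}.\tag{2.6}$$

*For every $n$, the law of $(X_1,\ldots,X_n)$ dominates $\frac12\sum_{j:\,l_j\ge2n}s_j\Lambda_j$, where $\Lambda_j$ is the law of $n$ coordinates of a block of type $j$.*

**Proof.** Give the remaining share to blocks of length one. Concatenate independent blocks whose types are drawn with probabilities proportional to $s_j/l_j$. The mean block length is finite, so there is a stationary version. In it, the block covering time 1 has type $j$ with probability $s_j$, and time 1 is uniformly placed in that block.

Times $1$ and $1+i$ thus lie in one block of type $j$ with probability $s_j(1-i/l_j)_+$. Given the types, observations in different blocks are independent with density $f$. This proves (2.6), and taking $i=n-1$ proves the domination.

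The current type, block and position form a stationary Markov chain which regenerates at the end of each block. It is Harris recurrent, and it is aperiodic because blocks of length one occur. Such a chain is absolutely regular (Bradley, 2005, Section 3.2), and hence so is $(X_i)$. $\square$

For $l\ge2$ put $m_l=A^2l\{r(l-1)-2r(l)+r(l+1)\}\ge0$. Summation by parts and C1 give

$$\sum_lm_l(1-i/l)_+=A^2r(i),\qquad\sum_lm_l=A^2(2r(1)-r(2))\le\tfrac12.\tag{2.7}$$

Call an independent sample from $(1\pm\psi)f$, with a common fair sign, a *tilted block*. It has parameter 1. By (2.6) and (2.7), tilted blocks of lengths $l$ with shares $m_l$ produce a process in $\mathcal P(f)$. This remains true if we add blocks with parameter 0 and total share $1/3$.

**Lemma 4.** *Let $y_j=(1+u_j)f$ be finitely many densities and $w_j>0$ weights such that, for all $g\in L^2(f)$,*

$$\sum w_j\le1,\qquad\sum w_ju_j^2\le1,\qquad\sum w_j\langle u_j,g\rangle_f^2\le\frac{\|g\|_f^2}n+\rho_n\Big(\int gf'\Big)^2.\tag{2.8}$$

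*Then, for some process in $\mathcal P(f)$, the law of $(X_1,\ldots,X_n)$ dominates $c_1\sum w_jy_j^{\otimes n}$. The constant $c_1>0$ depends only on $A^2r$.*

**Proof.** Let $\bar m_n=\sum_{2n<l\le4n}m_l$. We first check that

$$\gamma:=\sup_n\frac{A^2\rho_n}{n^{-1}+\bar m_n}<\infty.$$

This is clear for summable $r$. Otherwise $\rho_n=O(r(n))$ by Karamata's theorem. The sequence $t_i=\sum_{l>i}m_l/l=A^2(r(i)-r(i+1))$ is monotone, so the monotone density theorem gives $t_i\sim\theta A^2r(i)/i$. (For both theorems see Bingham et al., 1987, Chapter 1.) Hence

$$\bar m_n\ge2n(t_{2n}-t_{4n})\sim\theta A^2(2^{-\theta}-4^{-\theta}/2)\,r(n),$$

and $\gamma<\infty$.

It follows that $\rho_n(\int gf')^2\le\gamma\{\|g\|_f^2/n+\bar m_n\langle\psi,g\rangle_f^2\}$. Thus Lemma 2 applies to the weights $w_j/(4+4\gamma)$, with $L=4n$ and $\tau=\bar m_n/2$.

Start from the tilted blocks with shares $m_l$. If $\bar m_n=0$, add the vector of Lemma 2 with share $1/3$. Otherwise, for each $l$ with $2n<l\le4n$, add its first $l$ coordinates as a block with share $m_l/(3\bar m_n)$, and lower the share of the tilted block of length $l$ to $5m_l/6$. Since $\tau m_l/(3\bar m_n)=m_l/6$, the sum in (2.6) is unchanged.

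In both cases the process belongs to $\mathcal P(f)$ and the new blocks have total share $1/3$. Lemma 3 gives the assertion with $c_1=c_0/(24+24\gamma)$. $\square$

The last lemma is a standard duality statement.

**Lemma 5.** *Let $\Sigma$ be a positive definite operator on a finite-dimensional Euclidean space, and let $\varphi$ map a subset of that space into $[0,\infty]$. Suppose that $\sum w_j\varphi(x_j)\le B<\infty$ for all finite systems with $w_j>0$, $\sum w_j\le1$ and $\sum w_jx_jx_j^{\mathsf T}\le\Sigma$. Then there are $\lambda\ge0$ and an operator $M\ge0$ such that*

$$\varphi(x)\le\lambda+\langle Mx,x\rangle\ \text{ for all }x,\qquad\lambda+\operatorname{tr}(M\Sigma)\le B.$$

**Proof.** Let $V(s,D)$ be the supremum of $\sum w_j\varphi(x_j)$ subject to $\sum w_j\le s$ and $\sum w_jx_jx_j^{\mathsf T}\le D$. On the cone $s\ge0$, $D\ge0$, the function $V$ is nonnegative, monotone, concave and positively homogeneous. It is finite because $V(1,\Sigma)\le B$.

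Let $(\lambda,M)$ be a supergradient at the interior point $(1,\Sigma)$. By homogeneity, $V(s,D)\le\lambda s+\operatorname{tr}(MD)$, with equality at $(1,\Sigma)$. Since $V\ge0$, we get $\lambda\ge0$ and $M\ge0$. Finally, $\varphi(x)\le V(1,xx^{\mathsf T})$. $\square$

**Proof of Theorem 1.** Identify $\nu$ with its vector of cell probabilities, and let $p$ be the vector for $f$. Let $\Sigma$ be the covariance matrix of the cell frequencies, given by (2.1). It annihilates constants and is positive definite on $\{x:\sum x_k=0\}$.

Take probability vectors $\nu_j$ and weights $w_j>0$ with

$$\sum w_j\le1,\qquad\sum w_j(\nu_j-p)(\nu_j-p)^{\mathsf T}\le\Sigma.$$

Since $\Pi f\le\kappa f$, we may write $\Pi\nu_j=(1+u_j)f$. We check that (2.8) holds up to a factor depending only on $\kappa$.

On $I_k$ we have $0\le1+u_j\le\kappa\nu_{jk}/p_k$. Since $np_k\ge1/\kappa$ and $A^2\rho_n\le1$,

$$\sum_jw_j(\nu_{jk}-p_k)^2\le p_k/n+A^2\rho_np_k^2\le(\kappa+1)p_k^2.$$

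Hence $\sum w_ju_j^2\le1+\kappa^2(2\kappa+4)$.

Next, for $g\in L^2(f)$ put $\bar g_k=\int ge_k$. Then

$$\langle u_j,g\rangle_f=\sum_k\bar g_k(\nu_{jk}-p_k)+\int g(\Pi f-f).$$

By C2, the square of the last integral is at most $\kappa\|g\|_f^2/n$. The weighted sum of squares of the first term is at most

$$\bar g^{\mathsf T}\Sigma\bar g\le\frac1n\int g^2\,\Pi f+\rho_n\Big(\int g\,\Pi f'\Big)^2\le\frac{3\kappa}n\|g\|_f^2+2\rho_n\Big(\int gf'\Big)^2,$$

again by C2.

Thus (2.8) holds for the weights $w_j/C_\kappa$, where $C_\kappa$ depends only on $\kappa$. Lemma 4 yields

$$\sum w_jZ^*(\nu_j)\le(C_\kappa/c_1)\,\bar E_fZ.$$

Apply Lemma 5 to $\varphi(\nu-p)=Z^*(\nu)$. Write $M=\sum g_kg_k^{\mathsf T}$, and regard each vector $g_k$ as a function constant on the cells. The resulting criterion satisfies $q\ge Z^*$ and $H_n(q)=\lambda+\operatorname{tr}(M\Sigma)\le(C_\kappa/c_1)\bar E_fZ$. $\square$

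**Proof of Theorem 2.** (i) Put $Z_f=2^ad^a(T,\vartheta(f))$. The triangle inequality gives $d^a(\vartheta(f),\vartheta(\tilde f))\le Z_f+Z_{\tilde f}$ for every sample. The same bound therefore holds with $Z_f^*(\nu)+Z_{\tilde f}^*(\nu)$ on the right. Apply Theorem 1 to each $Z_f$.

(ii) The criteria depend only on the cell counts, so $\hat f$ can be chosen to take finitely many values. By (2.3),

$$d^a(\vartheta(\hat f),\vartheta(f))\le q_{\hat f}(P_n)+q_f(P_n)\le2q_f(P_n)+\delta.$$

Take expectations and use (2.2). $\square$

**Proof of Theorem 3.** Write $f=(1+u_f)f_0$. Since $2f_0-f$ is also a density, $|u_f|\le1$.

Let $T$ have maximal risk $R<\infty$. Lemma 4 with the single density $y_1=f$ shows that the risk of $T$ for an independent sample from any $f\in\mathcal F$ is at most $R/c_1$. For such a sample, therefore,

$$E\|T-f_0\|^2\ge\tfrac12\|f-f_0\|^2-R/c_1.$$

Take $y_j\in\mathcal F$ and weights with $\sum w_j\le1$ and $\sum w_j\langle u_{y_j},g\rangle_{f_0}^2\le\|g\|_{f_0}^2/n$ for all $g$. Lemma 4 at $f_0$ gives

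$$R\ge c_1\sum w_j\big(\tfrac12\|y_j-f_0\|^2-R/c_1\big),$$

and so $\sum w_j\|y_j-f_0\|^2\le4R/c_1$.

For a finite subset of $\mathcal F$, apply Lemma 5 with $\Sigma=I/n$ on the span of the corresponding $u_f$. We obtain $\lambda\ge0$ and an operator $M\ge0$ on $L^2(f_0)$ such that

$$\lambda+\frac{\operatorname{tr}M}n\le\frac{4R}{c_1},\qquad\|f-f_0\|^2\le\lambda+\langle Mu_f,u_f\rangle_{f_0}\tag{2.9}$$

for all $f$ in the subset. View the trace class as the dual of the compact operators. The nonnegative pairs $(\lambda,M)$ satisfying the first inequality form a weak-star compact set, and for each $f$ the second inequality defines a closed subset. By the finite intersection property, one pair satisfies (2.9) for all $f\in\mathcal F$. The spectral decomposition of $M$ now gives $W_n\le4R/c_1$.

For the upper bound, let $\lambda$ and $(g_k)$ be admissible in the definition of $W_n$, with $\sum\operatorname{Var}_{f_0}g_k<\infty$. Put $D(\nu)=(\nu g_k-\int g_kf_0)_k$. This lies in $\ell^2$ for $\nu\in\mathcal F$, and almost surely for $\nu=P_n$. Choose $\hat f\in\mathcal F$ minimizing $|D(P_n)-D(\hat f)|$ to within $\delta$. Since $\ell^2$ is separable, the choice can be made measurably from a countable set.

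By convexity and symmetry, $f_0+(\hat f-f)/2\in\mathcal F$. Hence

$$\|\hat f-f\|^2\le4\lambda+|D(\hat f)-D(f)|^2\le4\lambda+\big(2|D(P_n)-D(f)|+\delta\big)^2.$$

We have $(\int gf')^2\le A^2\operatorname{Var}_fg$ and $\operatorname{Var}_fg\le2\operatorname{Var}_{f_0}g$. Thus (2.1) gives

$$\bar E_f|D(P_n)-D(f)|^2\le\frac2n\Big(1+2A^2\sum_ir(i)\Big)\sum_k\operatorname{Var}_{f_0}g_k.$$

Let $\delta\to0$ and take the infimum over $\lambda$ and $(g_k)$. $\square$

**Remark 2.2.** Theorem 2(i) is false without a condition such as C2, even if all quadratic criteria are allowed. Let $r\equiv0$, let $f_0$ be uniform on $[0,1]$, and divide $[0,1]$ into $n^3$ equal cells $B$. Put

$$f_B=(1-n^{-1/2})f_0+n^{5/2}1_B,\qquad\vartheta(f_0)=0,\quad\vartheta(f_B)=1.$$

Estimate $\vartheta$ by 1 if two observations share a cell, and by 0 otherwise. The union bound under $f_0$ and Chebyshev's inequality under $f_B$ show that the risk is $O(n^{-1/2})$. However, taking $\nu=f_B$ in (2.3) and averaging over $B$ gives $H_n(q_{f_0})+\max_BH_n(q_{f_B})\ge1$.

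**Remark 2.3.** Linear estimators cannot replace minimum distance estimators in Theorem 3, even for MISE. The following example, in which the family depends on $n$, uses almost orthogonal vectors as in compressed sensing.

Let $r\equiv0$ and $f_0=1$ on $[0,1]$. Let $\chi_1,\ldots,\chi_m$ be the $\pm1$-valued Haar functions on $m$ equal cells, and let $P$ be the projection on their span. By Hoeffding's inequality there are $n$ functions $z_k=\sum_i\pm\chi_i$ with $|\int z_kz_l|\le\delta:=3(m^{-1}\log n)^{1/2}$ for $k\ne l$. Take orthonormal $\pm1$-valued functions $\phi_1,\ldots,\phi_n$ orthogonal to 1 and to all $\chi_i$. Put $v_k=(z_k+\phi_k)/2$, and let $\mathcal F$ be the convex hull of the densities $1\pm v_k$.

Every $v\in\mathcal F-1$ satisfies $\|v\|_2^2\le\delta/4+2\|Pv\|_2^2$. Hence $W_n\le\delta/4+2m/n$, which is $O((n^{-1}\log n)^{1/3})$ for a suitable $m$.

Now consider a linear estimator $n^{-1}\sum k(\cdot,X_i)$, and let $\mathbf K$ be its integral operator on functions of mean zero. If its MISE is below $1/16$ at all $1\pm v_k$, then $\|\mathbf Kv_k-v_k\|_2\le1/4$. Therefore

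$$n/4\le\sum_k\int\phi_k\,\mathbf Kv_k\le(n/2)^{1/2}\|\mathbf K\|_{\mathrm{HS}}.$$

Its integrated variance at $f_0$ is then $\|\mathbf K\|_{\mathrm{HS}}^2/n\ge1/8$. So every linear estimator has maximal MISE at least $1/16$.

## 3. Corollaries

We first show that the model with $h_i=0$ is, up to a constant, already least favourable in a much larger class.

**Corollary 1.** *Assume C1, and let $f\in\mathcal D$ satisfy C2. Let $X_1,\ldots,X_n$ be any random variables with density $f$ such that, for some $B\ge1$ and all bounded $g$,*

$$\operatorname{Var}(P_ng)\le B\Big\{\frac{\operatorname{Var}_fg}n+\rho_n\Big(\int gf'\Big)^2\Big\}.\tag{3.1}$$

*Then, for every procedure $T$ and every nonnegative loss $\ell$, the resampled procedure satisfies $E\ell(T^*)\le CB\,\bar E_f\ell(T)$, with $C$ as in Theorem 1.*

**Proof.** We may assume that the right side is finite. Apply Theorem 1 to $Z=\ell(T)$. By (3.1), $E\ell(T^*)=EZ^*(P_n)\le Eq(P_n)\le BH_n(q)$. $\square$

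Condition (3.1) holds, with $B$ independent of $n$, under (1.1) and Mielniczuk's assumption $|h_i|\le r(i)^\varepsilon g_0\otimes g_0$, provided that $\sum r(i)^\varepsilon<\infty$ and $\int g_0^2/f<\infty$. This follows by centring $g$ and applying the Cauchy–Schwarz inequality. The version of (3.1) with $r\equiv0$ holds for every stationary sequence in which the maximal correlations between $X_1$ and $X_{1+i}$ are summable. Under C2, any risk bound proved for pairwise independent data therefore extends, after resampling, to all such sequences.

We now return to kernel estimators. Let $K$ be a bounded symmetric density with compact support, and put $K_b=b^{-1}K(\cdot/b)$. By (2.1), the estimator with bandwidth $b$ satisfies

$$\mathrm{MISE}_n(b)=\mathrm{MISE}_n^0(b)+\rho_n\int(K_b*f')^2\tag{3.2}$$

throughout $\mathcal P(f)$. For independent data, selectors are known which compete with the best bandwidth without knowing the smoothness of $f$ (Stone, 1984; Goldenshluger and Lepski, 2011). The situation under (1.1) is different. The proof below weighs the risk at one density against the risk at its neighbours, as in Brown and Low (1996).

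**Corollary 2.** *Assume C1.*

(i) *If $r$ is regularly varying with $\theta<2/3$, then $\mathrm{MISE}_n(n^{-1/3})\sim\inf_b\mathrm{MISE}_n(b)$ for every $f\in\mathcal D$.*

(ii) *If $\theta>2/3$ or $r$ is summable, there is $\alpha>0$ with the following property. For every sequence of estimators $T_n$ there are a density $f$, with finite variance and $|f'|\le Af$, and a single process in $\mathcal P(f)$ such that*

$$E\int(T_n-f)^2\ge n^\alpha\inf_b\mathrm{MISE}_n(b)\qquad\text{for infinitely many }n.$$

In (ii) and its proof, $f'$ denotes the actual derivative also when $r\equiv0$.

**Proof.** If $|f'|\le Af$, then $f\le A$ and $\int f'^2\le A^3$.

(i) We have $\mathrm{MISE}_n^0(n^{-1/3})=O(n^{-2/3})=o(\rho_n)$, and $\int(K_b*f')^2\to\int f'^2$ as $b\to0$. Nearly optimal bandwidths tend to zero, since otherwise the bias would not. By (3.2), both sides are asymptotic to $\rho_n\int f'^2$.

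(ii) Put $\theta=1$ in the summable case, so that $\rho_n\le n^{-\theta+o(1)}$ in both cases. Choose $\zeta$ with $\max(1/5,1-\theta)<\zeta<1/3$, and set

$$2\alpha=\min\Big\{\frac45-\frac{12\zeta}5,\ \theta-2\zeta,\ \zeta-\frac15,\ \zeta-1+\theta\Big\}>0.$$

For a smooth density $\tilde f$ put $B_n(\tilde f)=(1+\|\tilde f''\|_2)^{2/5}n^{-4/5}+\rho_n$. The usual bias and variance bounds in (3.2) give

$$\inf_b\mathrm{MISE}_n(b)\le C'B_n(\tilde f)\quad\text{whenever }|f'|\le Af\text{ and }\|f-\tilde f\|_2\le1/n,\tag{3.3}$$

where $C'$ depends only on $K$ and $A$.

Let $\tilde f_0$ be a logistic density with $|\tilde f_0'|\le A\tilde f_0/2$, and let $\beta\le1$ be its minimum on $[0,1]$. Choose $\delta_1>0$ so small that every $v$ supported in $[0,1]$ with $|v|+|v'|\le2\delta_1$ satisfies

$$\tilde f_0+v\ge\beta/2\ \text{ on }[0,1],\qquad|\tilde f_0'+v'|\le A(\tilde f_0+v).$$

Fix a smooth $\chi\ne0$, supported in $(0,1)$, with $\int\chi=0$ and $|\chi|+|\chi'|\le1$.

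We construct smooth densities $\tilde f_k$, sample sizes $n_k$ and blocks inductively. Given $\tilde f_{k-1}$ and $\delta_k$, let $n$ be large and put $J=\lceil n^\zeta\rceil$. Define

$$v_\varepsilon(x)=\frac{\delta_k}J\sum_{i=0}^{J-1}\varepsilon_i\chi(Jx-i),\qquad\varepsilon\in\{-1,1\}^J.$$

Then $|v_\varepsilon|+|v_\varepsilon'|\le\delta_k$, $\|v_\varepsilon''\|_2=O(J)$ and $\|v_\varepsilon\|_2=a:=\delta_k\|\chi\|_2/J$. Constants implied in this stage may depend on $k$. There are two cases.

*Case 1.* For some $\varepsilon$, the MISE of $T_n$ for an independent sample from $\tilde f_{k-1}+v_\varepsilon$ is at least $a^2/4$. Put $\tilde f_k=\tilde f_{k-1}+v_\varepsilon$, and let the $k$th block be an independent sample of size $2n$ from it. The MISE of $T_n$ on $n$ coordinates of this block is at least of order $n^{-2\zeta}$, while $B_n(\tilde f_k)=O(n^{2\zeta/5-4/5}+\rho_n)$.

*Case 2.* Otherwise put $\tilde f_k=\tilde f_{k-1}$. For an independent sample from any $\tilde f_k+v_\varepsilon$ we now have $E\|T_n-\tilde f_k\|_2^2\ge a^2/2-a^2/4=a^2/4$. The average of $(\int gv_\varepsilon)^2$ over $\varepsilon$ is at most

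$$\frac{a^2}J\int_0^1g^2\le\frac{2a^2}{\beta J}\int g^2\tilde f_k.$$

Give the densities $\tilde f_k+v_\varepsilon$ equal weights with total $\beta J/(4na^2)$. This total tends to zero because $\zeta<1/3$. For large $n$, Lemma 2 therefore applies with $L=2n$ and $\tau=0$. Let the $k$th block be the resulting vector. The MISE of $T_n$ on $n$ of its coordinates is at least $c_0\beta J/(16n)$, while $B_n(\tilde f_k)=O(n^{-4/5}+\rho_n)$.

In both cases the block is exchangeable and pairwise independent with marginal density $\tilde f_k$. The ratio of the MISE to $B_n(\tilde f_k)$ is at least $n^{2\alpha-o(1)}$. Fix $n=n_k$, larger than all earlier sample sizes, such that this ratio exceeds $4^kn_k^\alpha$. Then put $\delta_{k+1}=\min\{\delta_k/2,\ \beta/(16n_k)\}$.

The densities $\tilde f_k$ converge uniformly, together with their derivatives, to a density $f$ with $|f'|\le Af$ and logistic tails. We have $|f-\tilde f_k|\le\beta/(8n_k)$ on $[0,1]$, and $f=\tilde f_k$ elsewhere. Hence

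$$f=(1-\epsilon_k)\tilde f_k+\epsilon_ky_k,\qquad\epsilon_k=1/(4n_k),$$

for some density $y_k$. Replace each coordinate of the $k$th block, independently with probability $\epsilon_k$, by an independent draw from $y_k$. The new block has marginal density $f$ and parameter 0. With probability at least $1/2$, independently of the block, no coordinate is replaced.

Apply Lemma 3 to these blocks, with shares $2^{-k}/3$, and to the tilted blocks, with shares $m_l$. The resulting process belongs to $\mathcal P(f)$, and

$$E\|T_{n_k}-f\|_2^2\ge\frac{2^{-k}}{12}\Big\{\frac12\,4^kn_k^\alpha B_{n_k}(\tilde f_k)-n_k^{-2}\Big\}\ge\frac{2^k}{48}\,n_k^\alpha B_{n_k}(\tilde f_k).$$

In view of (3.3), the assertion holds at $n=n_k$ for all large $k$. $\square$
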